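# DUAL ERROR BOUNDS BASED ON GLOBAL MINIMIZATION OF THE AUGMENTED LAGRANGIAN, AND THE RATE OF CONVERGENCE TO CRITICAL MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov and Solodov bounded the primal error of augmented Lagrangian and Lagrangian relaxation iterates by the square root of a computable residual. We ask what this residual says about the dual error. We assume that the subproblems are solved globally, the primal iterates converge, the residual tends to zero, and the dual iterates are bounded. We also assume that the data have Lipschitzian third derivatives, and that some Lagrange multiplier satisfies strict complementarity and second-order sufficiency. The iterates need not approach that multiplier, and neither convexity nor constraint qualifications are required. We bound the duality gap quadratically in the residual, and the distance to the multipliers satisfying the second-order necessary condition linearly. For the method of multipliers with penalty parameters that are eventually constant and large enough, or tend to infinity, the dual error has the order of the dual step. Convergence is then R-linear, even if the limit is a critical multiplier. The linear rate can fail if the third derivatives are only Hölder continuous, if the subproblems are solved only locally, if strict complementarity is dropped, or if the multiplier in the second-order condition depends on the direction.

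**Key words.** Dual error bound, method of multipliers, Lagrangian relaxation, critical multiplier, linear convergence.

**AMS subject classifications.** 90C30, 90C46, 65K05

## 1 Introduction

Let $\bar x$ be a local solution of the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & F(x)=0,\ G(x)\le 0,\end{array}\tag{1.1}$$

with continuous $f:\mathbf R^n\to\mathbf R$, $F:\mathbf R^n\to\mathbf R^l$ and $G:\mathbf R^n\to\mathbf R^m$. Our standing smoothness assumption is that *the data are of class $C^{3,1}$ near $\bar x$*, that is, their third derivatives exist and are Lipschitz continuous there. The Lagrangian is

$$L(x,\lambda,\mu)=f(x)+\langle\lambda,F(x)\rangle+\langle\mu,G(x)\rangle,$$

and $H(\lambda,\mu)$ is its Hessian in $x$ at $\bar x$. We write $B[\xi]^2=\langle B\xi,\xi\rangle$, and similarly for multilinear maps.

Denote by $A(\bar x)$ the set of indices with $G_i(\bar x)=0$, and by $\mathcal M(\bar x)$ the set of Lagrange multipliers at $\bar x$. No constraint qualification is imposed, but at least one multiplier is required to be strictly complementary:

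$$\exists\,(\lambda,\mu)\in\mathcal M(\bar x)\ \text{ s.t. }\ \mu_i>0\quad\forall\, i\in A(\bar x).\tag{1.2}$$

For $m=0$, this only says that $\mathcal M(\bar x)\ne\emptyset$. Under (1.2), the critical cone is the subspace

$$C(\bar x)=\{\xi\mid F'(\bar x)\xi=0,\ \langle G_i'(\bar x),\xi\rangle=0,\ i\in A(\bar x)\}.$$

By the second-order sufficient condition (SOSC) we mean

$$\forall\,\xi\in C(\bar x)\setminus\{0\}\ \ \exists\,(\lambda,\mu)\in\mathcal M(\bar x)\ \text{ s.t. }\ H(\lambda,\mu)[\xi]^2>0.\tag{1.3}$$

Following [10], we call $(\hat\lambda,\hat\mu)\in\mathcal M(\bar x)$ *universal* if

$$H(\hat\lambda,\hat\mu)[\xi]^2>0\quad\forall\,\xi\in C(\bar x)\setminus\{0\}.\tag{1.4}$$

We also need the set

$$\mathcal M_+(\bar x)=\{(\lambda,\mu)\in\mathcal M(\bar x)\mid H(\lambda,\mu)[\xi]^2\ge0\ \ \forall\,\xi\in C(\bar x)\}.$$

For $m=0$, its non-universal elements are *critical* multipliers in the sense of [8, 9].

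Near a universal multiplier, the residual of the optimality system bounds both the primal and the dual error [6]. However, an algorithm need not approach a universal multiplier even when one exists. Izmailov and Solodov [10] therefore considered points $x^k\to\bar x$ that globally minimize the Lagrangian or the augmented Lagrangian along a bounded dual sequence. Under (1.3), they obtained the sharp estimates

$$\|x^k-\bar x\|=O(\delta_k^{1/2}),\qquad f(x^k)=f(\bar x)+O(\delta_k),\tag{1.5}$$

where $\delta_k$ is a computable residual, equal to $\|F(x^k)\|$ if $m=0$.

In their example showing that the square root is needed [10, Example 3.2], the method of multipliers converges to a critical multiplier. That example has two features which (1.5) does not explain: the dual error is of order $\delta_k$, and convergence is linear. The question addressed here is whether these features are general.

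The known rate results do not answer it. With linearly independent active gradients, strict complementarity and (1.4), convergence is linear from any bounded set of starting multipliers once the penalty parameters $c_k$ are large, and superlinear if $c_k\to\infty$ [1, 2]. Fernández and Solodov [5] kept only (1.4), but the method must then start near the universal multiplier; see [7] for composite problems. For equality constraints, it suffices to start near a noncritical multiplier [9]. Arguments through the proximal point method need convexity or strong variational sufficiency, together with growth of the dual function [3, 13]. Attraction to critical multipliers and its effect on the rate are examined in [8, 11]. We know of no general theorem for nonconvex problems that gives a linear rate when the limit is critical.

Our results hold in the setting of [10], with $\delta_k\to0$, for $C^{3,1}$ data satisfying (1.2). Under (1.3), the duality gap at an augmented Lagrangian iterate is $O(c_k\delta_k^2)$. If a universal multiplier exists, the distance from the dual iterate to $\mathcal M_+(\bar x)$ is $O(c_k\delta_k)$ (Theorem 3.1). Lagrangian relaxation obeys the same bounds without the factor $c_k$ (Theorem 4.1).

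The main result is Theorem 3.2. If a universal multiplier exists, and $c_k$ is eventually constant and large enough or tends to infinity, then the dual error of the method of multipliers has exactly the order $c_k\delta_k$, and convergence is R-linear. For subproblems solved globally on a suitable compact set, this removes the linear independence assumption from the classical theorem on linear convergence from arbitrary starting multipliers (Corollary 3.1).

Compared with [5, 9], we need more smoothness, condition (1.2), and global minimization. The examples in Section 3 show that none of these can be omitted. They also show that (1.3) cannot replace the existence of a universal multiplier, and that the dual rate need not become superlinear when $c_k\to\infty$.

## 2 Some Consequences of Global Minimization

Fix a set $X\subset\mathbf R^n$ with $\bar x$ in its interior, for instance $\mathbf R^n$ or a ball. Norms without subscripts are Euclidean. The letter $\kappa$ denotes positive constants independent of the iteration indices, and $a_k\lesssim b_k$ means that $a_k\le\kappa b_k$ for all large $k$.

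We first take $m=0$, and put $J=F'(\bar x)$ and

$$L_c(x,\lambda)=L(x,\lambda)+\frac c2\|F(x)\|^2,\qquad c\ge0.$$

In the next lemma, (2.1) is from [10], and the new estimate is (2.2). We obtain it by comparing $x^k$ with a reflected point. Controlling the cubic term of a nonnegative $C^{3,1}$ function by its even terms is an idea familiar from the work of Fefferman and Phong [4].

**Lemma 2.1** *Let $m=0$, $\mathcal M(\bar x)\neq\emptyset$, and let (1.3) hold. Let $c_k\ge0$, let $\{\lambda^k\}$ be bounded, and let $x^k$ be a global minimizer of $L_{c_k}(\cdot,\lambda^k)$ on $X$, with $x^k\to\bar x$. Set $t_k=\|x^k-\bar x\|$ and $\delta_k=\|F(x^k)\|$. Then*

$$t_k^2\lesssim\delta_k,\qquad c_k\delta_k\lesssim1,\tag{2.1}$$

*and for all large $k$,*

$$0\le f(\bar x)-L_{c_k}(x^k,\lambda^k)\le(c_k/2+\kappa)\,\delta_k^2.\tag{2.2}$$

**Proof.** Comparison with $\bar x$ gives the left inequality in (2.2). Hence, for each $\lambda\in\mathcal M(\bar x)$,

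$$\tfrac12H(\lambda)[x^k-\bar x]^2+O(t_k^3)+\tfrac12c_k\delta_k^2\le\|\lambda-\lambda^k\|\,\delta_k.\tag{2.3}$$

Suppose that $\delta_k/t_k^2\to0$ along a subsequence. Then $(x^k-\bar x)/t_k$ accumulates at a unit vector $\xi\in\ker J=C(\bar x)$, and (2.3) fails for the multiplier assigned to $\xi$ by (1.3). Thus $t_k^2\lesssim\delta_k$. Now (2.3) gives $c_k\delta_k^2\lesssim\delta_k$, and (2.1) follows.

We drop the index $k$, and set $\tilde\lambda=\lambda+cF(x)$. These vectors are bounded by (2.1). Write $x-\bar x=w+v$, with $w\in\ker J$ and $v\perp\ker J$. Since $Jv=F(x)+O(t^2)$, we have $\|v\|=O(\delta)$ and $\|w\|=O(\delta^{1/2})$. For $\tau\in[-1,1]$, define

$$z(\tau)=\bar x+\tau w+\tau^2v,\qquad\psi(\tau)=L(z(\tau),\tilde\lambda).$$

Because $z'=O(\delta^{1/2})$, $z''=O(\delta)$ and $z'''=0$, the function $\psi'''$ has Lipschitz constant $O(\delta^2)$.

We have $\psi'(0)=0$, since $\frac{\partial L}{\partial x}(\bar x,\tilde\lambda)\in\operatorname{im}J^{\mathrm T}$. Also $\psi'(1)=0$, since $z(1)=x$ is stationary for $L(\cdot,\tilde\lambda)$. With $a=\psi''(0)/2$ and $b=\psi'''(0)/6$, it follows that

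$$\psi(\pm1)=f(\bar x)+a\pm b+O(\delta^2),\qquad 2a+3b=O(\delta^2).$$

Eliminating $a$ and $b$, we get

$$\psi(1)-f(\bar x)=\tfrac14\big(\psi(-1)-\psi(1)\big)+O(\delta^2).\tag{2.4}$$

For every point $z$,

$$L_c(z,\lambda)=L(z,\tilde\lambda)+\frac c2\|F(z)-F(x)\|^2-\frac c2\delta^2.$$

As $z(-1)\in X$ for large $k$, global minimality of $x$ yields

$$\psi(-1)-\psi(1)\ge-\frac c2\|F(z(-1))-F(z(1))\|^2.$$

The map $\tau\mapsto F(z(\tau))$ has zero derivative at $0$, and its third derivative is $O(\delta^{3/2})$. So the right-hand side is $O(c\delta^3)=O(\delta^2)$. By (2.4), $\psi(1)\ge f(\bar x)-\kappa\delta^2$. Since $L_c(x,\lambda)=\psi(1)-c\delta^2/2$, this proves (2.2). ∎

**Lemma 2.2** *Under the assumptions of Lemma 2.1, for all large $k$,*

$$\Big\|\frac{\partial L}{\partial x}(\bar x,\lambda^k)\Big\|\le\kappa(1+c_k)\delta_k,\qquad H(\lambda^k)+c_kJ^{\mathrm T}J\succeq-\kappa(1+c_k)\delta_kI.\tag{2.5}$$

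*If $c_k\delta_k\to0$, all accumulation points of $\{\lambda^k\}$ lie in $\mathcal M_+(\bar x)$. If a universal multiplier exists, then $\operatorname{dist}(\lambda^k,\mathcal M_+(\bar x))\lesssim(1+c_k)\delta_k$.*

**Proof.** The functions

$$\chi_k(\xi)=\frac{L_{c_k}(\bar x+\xi,\lambda^k)-f(\bar x)}{1+c_k}$$

are uniformly bounded in $C^{3,1}$ near $0$. They vanish at $0$, and by (2.2) they are at least $-\kappa\delta_k^2$ on a fixed neighbourhood of $0$. For unit $\xi$ and small $\tau>0$, Taylor expansion of $\chi_k(\tau\xi)$ and of $\chi_k(\tau\xi)+\chi_k(-\tau\xi)$ gives

$$-\kappa\delta_k^2\le\tau\langle\chi_k'(0),\xi\rangle+\kappa\tau^2,\qquad-\kappa\delta_k^2\le\tau^2\chi_k''(0)[\xi]^2+\kappa\tau^4.$$

Take $\tau=\delta_k$ in the first inequality and $\tau=\delta_k^{1/2}$ in the second (if $\delta_k=0$, let $\tau\to0$). This proves (2.5). Restricting its second relation to $\ker J$ and passing to the limit gives the claim on accumulation points.

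Finally, let $H(\hat\lambda)[\xi]^2\ge\gamma\|\xi\|^2$ on $\ker J$, where $\hat\lambda\in\mathcal M(\bar x)$ and $\gamma>0$. By (2.5), the projection $\check\lambda^k$ of $\lambda^k$ onto the affine set $\mathcal M(\bar x)$ is within $O((1+c_k)\delta_k)$ of $\lambda^k$. Moreover, $H(\check\lambda^k)[\xi]^2\ge-\gamma\tau_k\|\xi\|^2$ on $\ker J$, for some $0\le\tau_k\lesssim(1+c_k)\delta_k$. Hence $(\check\lambda^k+\tau_k\hat\lambda)/(1+\tau_k)\in\mathcal M_+(\bar x)$, which gives the last claim. ∎

Inequalities are handled by the classical device of squared slacks [2]. Consider the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & F(x)=0,\ \ G_i(x)+s_i^2=0,\ i=1,\dots,m,\end{array}\tag{2.6}$$

at the point $(\bar x,\bar s)$, where $\bar s_i=(-G_i(\bar x))^{1/2}$.

**Lemma 2.3** *Under (1.2), problems (1.1) and (2.6) have the same set $\mathcal M_+$. If (1.1) satisfies SOSC, or has a universal multiplier, the same is true of (2.6).*

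**Proof.** The multipliers of (2.6) are defined as those of (1.1), but without sign restrictions on $\mu_i$, $i\in A(\bar x)$. The null space of its constraint Jacobian consists of the pairs $(\xi,\eta)$ in which $\xi\in C(\bar x)$, the components $\eta_i$ with $i\in A(\bar x)$ are arbitrary, and the other components are linear functions of $\xi$. The Hessian of its Lagrangian gives the form

$$H(\lambda,\mu)[\xi]^2+2\sum_{i\in A(\bar x)}\mu_i\eta_i^2.$$

This proves the first claim. For SOSC, use the multiplier from (1.3) if $\xi\ne0$, and the one from (1.2) if $\xi=0$. Lastly, moving a universal multiplier slightly towards the one in (1.2) makes it strictly complementary and keeps it universal. It is then universal for (2.6). ∎

## 3 Augmented Lagrangian

For $c>0$ and $\mu\ge0$, let

$$L_c(x,\lambda,\mu)=f(x)+\langle\lambda,F(x)\rangle+\frac c2\|F(x)\|^2+\frac1{2c}\sum_{i=1}^m\big((\max\{0,\mu_i+cG_i(x)\})^2-\mu_i^2\big).$$

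Unless stated otherwise, $x^k$ is an arbitrary *global* solution of

$$\text{minimize }\ L_{c_k}(x,\lambda^k,\mu^k)\quad\text{subject to }\ x\in X.\tag{3.1}$$

The method of multipliers combines (3.1) with the update

$$\lambda^{k+1}=\lambda^k+c_kF(x^k),\qquad\mu^{k+1}=\max\{0,\mu^k+c_kG(x^k)\}.\tag{3.2}$$

The residual of [10] is

$$\delta_k=\big\|\big(F(x^k),\ \max\{-\mu^k/c_k,\,G(x^k)\}\big)\big\|,\tag{3.3}$$

with componentwise maxima. Under (3.2), $c_k\delta_k$ is the length of the dual step. Our first theorem does not depend on how the dual sequence is produced.

**Theorem 3.1** *Let the data be $C^{3,1}$ near $\bar x$, and let (1.2) and (1.3) hold. Suppose that $\inf_kc_k>0$, that $\{(\lambda^k,\mu^k)\}\subset\mathbf R^l\times\mathbf R^m_+$ is bounded, and that global solutions $x^k$ of (3.1) satisfy $x^k\to\bar x$ and $\delta_k\to0$. Then:*

*(i) For all large $k$,*

$$0\le f(\bar x)-L_{c_k}(x^k,\lambda^k,\mu^k)\le(c_k/2+\kappa)\,\delta_k^2.$$

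*(ii) If $c_k\delta_k\to0$, all accumulation points of the dual sequence lie in $\mathcal M_+(\bar x)$.*

*(iii) If a universal multiplier exists, then*

$$\operatorname{dist}\big((\lambda^k,\mu^k),\mathcal M_+(\bar x)\big)=O(c_k\delta_k).$$

**Proof.** Minimizing the augmented Lagrangian of (2.6) in $s$ gives $L_c(x,\lambda,\mu)$. The minimum is attained when $G_i(x)+s_i^2=\max\{-\mu_i/c,G_i(x)\}$ for all $i$. Let $s^k\ge0$ correspond to $x^k$ in this way. Then $(x^k,s^k)$ solves the subproblem for (2.6) on $X\times\mathbf R^m$, and its constraint violation is $\delta_k$. In particular, $s^k\to\bar s$. Now apply Lemmas 2.1–2.3. ∎

As observed in [10], the assumption $\delta_k\to0$ follows from the others if $c_k\to\infty$, or if (3.2) is used. In the latter case, for $i\notin A(\bar x)$, the component $\mu_i^k$ eventually decreases by at least a fixed amount per iteration until it vanishes.

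When $c_k\to\infty$, assertion (i) eventually places $f(\bar x)$ in the interval of length $c_k\delta_k^2$ with left endpoint $L_{c_k}(x^k,\lambda^k,\mu^k)$. This enclosure involves no unknown constant and requires no feasible point.

We turn to the method of multipliers. If (1.2) holds and a universal multiplier exists, the proof of Lemma 2.3 provides a multiplier $(\hat\lambda,\hat\mu)$ that is both universal and strictly complementary. By the Finsler–Debreu lemma, for all sufficiently large $\bar c$,

$$H(\hat\lambda,\hat\mu)[\xi]^2+\frac{\bar c}2\Big(\|F'(\bar x)\xi\|^2+\sum_{i\in A(\bar x)}\langle G_i'(\bar x),\xi\rangle^2\Big)>0\quad\forall\,\xi\ne0.\tag{3.4}$$

**Theorem 3.2** *Let the data be $C^{3,1}$ near $\bar x$, and let some strictly complementary $(\hat\lambda,\hat\mu)\in\mathcal M(\bar x)$ satisfy (3.4) with $\bar c>0$. Let the iterates be generated by global minimization in (3.1) and by (3.2), with $c_k\ge\bar c$. Suppose that $x^k\to\bar x$ and that $\{(\lambda^k,\mu^k)\}$ is bounded.*

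*Then $\{(\lambda^k,\mu^k)\}$ converges to some $(\lambda^*,\mu^*)\in\mathcal M_+(\bar x)$. If, in addition, $\{c_k\}$ is eventually constant or tends to infinity, then*

$$\sum_{j\ge k}c_j\delta_j\ \lesssim\ \|(\lambda^k-\lambda^*,\mu^k-\mu^*)\|\ \lesssim\ c_k\delta_k,\tag{3.5}$$

*and there is $\theta\in(0,1)$ such that*

$$\|(\lambda^k-\lambda^*,\mu^k-\mu^*)\|+c_k\|x^k-\bar x\|^2=O(\theta^k).\tag{3.6}$$

*The constants, including $\theta$, may depend on the generated sequence.*

**Proof.** The passage to (2.6) in the proof of Theorem 3.1 preserves the update (3.2). It also preserves (3.4), since $\hat\mu_i>0$ for active constraints and $\bar s_i>0$ for the others. So we may assume that $m=0$, and also that $\bar x=0$ and $f(0)=0$.

Let $P$ be the orthogonal projector onto $\operatorname{im}J$, and $J^\dagger$ the pseudoinverse of $J$. The map $x\mapsto x+J^\dagger(F(x)-Jx)$ is a local $C^{3,1}$ diffeomorphism whose derivative at $0$ is the identity. As a change of variables, it leaves unchanged the dual sequence, the matrix $J$, and $H(\lambda)$ for $\lambda\in\mathcal M(\bar x)$. After shrinking $X$ and discarding finitely many iterates, we may thus assume that

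$$F(x)=Jx+Q(x),\qquad PQ(x)\equiv0,\qquad Q(0)=0,\qquad Q'(0)=0.$$

Put

$$t_k=\|x^k\|,\qquad\sigma_k=c_k\delta_k,\qquad S_k=\sum_{j\ge k}\sigma_j,\qquad T_k=\sum_{j\ge k}c_jt_j^2.$$

In the dual space we use the norm $\|\lambda\|_W^2=\|P\lambda\|^2+2\|(I-P)\lambda\|^2$, and its inner product $\langle\cdot,\cdot\rangle_W$.

*Step 1: convergence of the dual sequence.* Given $\lambda^\circ\in\mathcal M(\bar x)$, set

$$h=L(\cdot,\lambda^\circ),\qquad p^k=P(\lambda^k-\lambda^\circ),\qquad q^k=(I-P)(\lambda^k-\lambda^\circ).$$

Then $p^{k+1}=p^k+c_kJx^k$ and $q^{k+1}=q^k+c_kQ(x^k)$. Stationarity of $x^k$ reads

$$h'(x^k)+J^{\mathrm T}p^{k+1}+Q'(x^k)^{\mathrm T}q^{k+1}=0.\tag{3.7}$$

Multiplying (3.7) by $x^k$ and using $Q'(x)x=2Q(x)+O(\|x\|^3)$, we obtain

$$\begin{aligned}\|\lambda^{k+1}-\lambda^\circ\|_W^2-\|\lambda^k-\lambda^\circ\|_W^2={}&-2c_k\Big(\langle h'(x^k),x^k\rangle+\frac{c_k}2\|Jx^k\|^2\Big)\\&-2c_k^2\|Q(x^k)\|^2+O(c_k\|q^{k+1}\|t_k^3).\end{aligned}\tag{3.8}$$

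Take $\lambda^\circ=\hat\lambda$. By (3.4), there is $\gamma>0$, independent of the generated sequence, such that

$$\|\lambda^{k+1}-\hat\lambda\|_W^2\le\|\lambda^k-\hat\lambda\|_W^2-\gamma c_kt_k^2\quad\text{whenever }\ (1+\|\lambda^{k+1}-\hat\lambda\|)t_k\le\gamma.\tag{3.9}$$

This is a Fejér inequality of the kind used for the relaxation method in [12]. It gives $\sum c_kt_k^2<\infty$. Since $\|q^{k+1}-q^k\|\lesssim c_kt_k^2$, and $\|p^{k+1}\|\lesssim t_k$ by (3.7), the sequence $\{\lambda^k\}$ converges to some $\lambda^*$. Thus $\sigma_k\to0$, and $\lambda^*\in\mathcal M_+(\bar x)$ by Lemma 2.2.

From now on, $\lambda^\circ=\lambda^*$, $H=H(\lambda^*)$ and $e_k=\|\lambda^k-\lambda^*\|_W$. Summing (3.9) gives $\gamma T_k\le\|\lambda^k-\hat\lambda\|_W^2-\|\lambda^*-\hat\lambda\|_W^2$. Hence

$$\sup_{j\ge k}\|q^j\|\lesssim T_k\lesssim e_k.\tag{3.10}$$

If $e_k=0$ for some large $k$, the iterates are constant from then on and there is nothing to prove. So let $e_k>0$. Lemmas 2.1 and 2.2 give

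$$c_kt_k^2\lesssim\sigma_k,\qquad\|p^k\|\lesssim\sigma_k,\qquad H(\lambda^k)+c_kJ^{\mathrm T}J\succeq-\kappa\sigma_kI,\tag{3.11}$$

and (3.7) gives

$$Hx^k+J^{\mathrm T}p^{k+1}=O(r_k),\qquad r_k:=t_k^2+\|q^{k+1}\|t_k.\tag{3.12}$$

It suffices to prove (3.5), that is, $S_k\lesssim e_k\lesssim\sigma_k$. Indeed, then $S_k\le\kappa(S_k-S_{k+1})$, so $S_k$ decreases geometrically, and (3.6) follows from (3.11).

*Step 2: if $R_k:=\sum_{j\ge k}t_j\sigma_j=o(e_k)$, then $e_k\lesssim\sigma_k$.* Let $\xi^j$ be the projection of $x^j$ onto the subspace

$$K=\{\xi\in\ker J\mid H\xi\in\operatorname{im}J^{\mathrm T}\}.$$

By (3.12) and (2.1),

$$\|x^j-\xi^j\|\lesssim\|Jx^j\|+r_j\lesssim\delta_j+\|q^{j+1}\|t_j.\tag{3.13}$$

Together with (3.10), this yields

$$-q^k=\sum_{j\ge k}c_jQ(x^j)=\frac12\sum_{j\ge k}c_jQ''(0)[\xi^j]^2+O(R_k+T_k^2).$$

For $\xi\in K$ we have $H[\xi]^2=0$ and $J\xi=0$. So (3.11) implies

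$$\langle q^k,Q''(0)[\xi]^2\rangle=H(\lambda^k)[\xi]^2\ge-\kappa\sigma_k\|\xi\|^2.$$

Multiplying the expression for $-q^k$ by $-q^k$, we get

$$\|q^k\|^2\lesssim\sigma_kT_k+e_k(R_k+T_k^2)\lesssim\sigma_ke_k+o(e_k^2).$$

Also $\|p^k\|^2\lesssim\sigma_ke_k$, by (3.11). Adding these estimates gives $e_k\lesssim\sigma_k$.

*Step 3: the case $c_k\to\infty$.* We have

$$\sigma_j\le\|p^j\|+\|p^{j+1}\|+\kappa c_jt_j^2.\tag{3.14}$$

Since $\|p^{j+1}\|\lesssim t_j$, it follows that

$$R_k\lesssim t_k\|p^k\|+\sum_{j\ge k}(1/c_j+t_j)\,c_jt_j^2=o(e_k).$$

Hence $e_k\lesssim\sigma_k$ by Step 2.

By this estimate and (3.11), the matrix $B_k=H+c_kJ^{\mathrm T}J+\kappa\sigma_kI$ is positive semidefinite for a suitable $\kappa$. Therefore

$$\|H\xi^k+\kappa\sigma_k\xi^k\|^2=\|B_k\xi^k\|^2\le\|B_k\|\,B_k[\xi^k]^2\lesssim\sigma_kc_kt_k^2.$$

Both $r_k$ and $\|x^k-\xi^k\|$ are $o(\sigma_k)$, by (3.13), (3.10) and $\delta_k=\sigma_k/c_k$. So (3.12) gives, for large $k$,

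$$\|p^{k+1}\|\le\kappa(\sigma_kc_kt_k^2)^{1/2}+o(\sigma_k)\le\tfrac14\sigma_k+\kappa c_kt_k^2.$$

Substituting this into (3.14) and summing, we obtain $\frac12\sum_{j=k}^{k'}\sigma_j\le\|p^k\|+\kappa T_k$ for every $k'\ge k$. Thus $S_k\lesssim e_k$, which settles this case.

In the remaining steps $c_k$ is constant. By rescaling $F$, we take $c_k=1$. It is enough to prove $S_k\lesssim e_k$, because then $R_k=o(e_k)$ and Step 2 applies. The difficulty is that the linearized dual iteration at $\lambda^*$ may have the eigenvalue $-1$. We must exclude long stretches on which the iterates nearly repeat with period two.

*Step 4: measuring the deviation from period two.* Define

$$u^j=\tfrac12(p^j+p^{j+1}),\qquad\omega_j=\|u^j\|+t_j^2,\qquad\Omega_j=\omega_j+\omega_{j+1}.$$

Then

$$\lambda^{j+2}-\lambda^j=2(u^{j+1}-u^j)+Q(x^j)+Q(x^{j+1})=O(\Omega_j).\tag{3.15}$$

Below, $k$ is any sufficiently large index, $e=e_k$, and $i,j\ge k$. No constant depends on $i$, $j$ or $k$.

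By (3.11), $H+J^{\mathrm T}J\succeq0$. Two positive semidefinite matrices can be diagonalized by one congruence. Hence there is a nonsingular $V$ with $V^{\mathrm T}HV=\operatorname{diag}(a_\nu)$ and $V^{\mathrm T}J^{\mathrm T}JV=\operatorname{diag}(b_\nu)$. Put $\pi^j=V^{\mathrm T}J^{\mathrm T}p^j$. Eliminating $V^{-1}x^j$ from (3.12) and $p^{j+1}-p^j=Jx^j$, we get

$$(a_\nu+b_\nu)\pi_\nu^{j+1}=a_\nu\pi_\nu^j+O(r_j).$$

There are three possibilities.

- If $b_\nu=0$, the $\nu$th column of $JV$ vanishes, so $\pi_\nu^j=0$.
- If $b_\nu>0$ and $a_\nu=-b_\nu/2$, then $\pi_\nu^j+\pi_\nu^{j+1}=O(r_j)$.
- Otherwise $|a_\nu|\ne|a_\nu+b_\nu|$. The recurrence is then contractive either forward from $k$, or backward from infinity, where $\pi^j\to0$.

The map $V^{\mathrm T}J^{\mathrm T}$ is injective on $\operatorname{im}J$, and $t_j^2\le r_j$. Consequently, for some $\rho\in(0,1)$,

$$\Omega_j\lesssim\rho^{j-k}e+\sum_{i\ge k}\rho^{|i-j|}r_i.\tag{3.16}$$

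By (3.10), $r_i\lesssim t_i^2+et_i$ and $\sum_{i\ge k}t_i^2\lesssim e$. Young's convolution inequality therefore gives $\Omega_j\le\Omega_j'+\Omega_j''$, with nonnegative terms satisfying $\sum_{j\ge k}\Omega_j'\lesssim e$ and $\sum_{j\ge k}(\Omega_j'')^2\lesssim e^3$. For every $\tau>0$, we have $\Omega_j\min\{\Omega_j,\tau\}\le2\tau\Omega_j'+4(\Omega_j'')^2$. Thus, uniformly in $\tau$,

$$\sum_{j\ge k}\Omega_j^2\lesssim e^2,\qquad\sum_{j\ge k}\Omega_j\min\{\Omega_j,\tau\}\lesssim\tau e+e^3.\tag{3.17}$$

*Step 5: a lower bound for the error after two iterations.* Let

$$g(x)=h(x)+\tfrac14\|Jx\|^2,\qquad N=g''(0),\qquad D=g'''(0).$$

Up to a constant, the function minimized by $x^j$ is

$$\phi_j(x)=g(x)+\|p^j+\tfrac12Jx\|^2+\langle q^j,Q(x)\rangle+\tfrac12\|Q(x)\|^2,$$

and (3.7) becomes

$$g'(x^j)+J^{\mathrm T}u^j+Q'(x^j)^{\mathrm T}q^{j+1}=0.\tag{3.18}$$

In particular, $\|Nx^j\|\lesssim\omega_j+et_j$. Also $|N[x]^2|\le\|N^\dagger\|\,\|Nx\|^2$ and $et_j^3\le e^2t_j^2+\omega_j^2$. Therefore (3.8) gives

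$$e_{j+1}^2-e_j^2=-D[x^j]^3+O(\omega_j^2+e^2t_j^2).$$

To control the cubic term we reflect again. By global minimality,

$$\phi_j(x^j)+\phi_{j+1}(x^{j+1})\le\phi_j(-x^{j+1})+\phi_{j+1}(-x^j).$$

All the squared norms displayed in the definition of $\phi_j$ contribute $O(\Omega_j^2)$ here, because

$$p^j+\tfrac12Jx^j=p^{j+1}-\tfrac12Jx^j=u^j,\qquad p^j-\tfrac12Jx^{j+1}=2u^j-u^{j+1}.$$

For the other terms, use

$$g(x)-g(-x)=\tfrac13D[x]^3+O(\|x\|^4),\qquad Q(x)-Q(-x)=O(\|x\|^3),$$

and $q^{j+1}-q^j=O(t_j^2)$. We obtain

$$D[x^j]^3+D[x^{j+1}]^3\le\kappa\Omega_j^2+\kappa e^2(t_j^2+t_{j+1}^2).$$

It follows that

$$e_{j+2}^2\ge e_j^2-\kappa\Omega_j^2-\kappa e^2(t_j^2+t_{j+1}^2).\tag{3.19}$$

Summing over $j,j+2,\dots$ and using (3.17), we find that $e_j\lesssim e$ for all $j\ge k$. Hence $\|p^j\|$, $\|q^j\|$, $\|Jx^j\|$, $\omega_j$ and $t_j^2$ are all $O(e)$.

*Step 6: an angle estimate.* We show that for all $i,j\ge k$,

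$$\langle\lambda^i-\lambda^*,\ \lambda^{j+2}-\lambda^j\rangle_W\ge-\kappa(\Omega_i\Omega_j+e^{5/2}).\tag{3.20}$$

Let $K_0=\ker N\cap\ker J$, and write $x^j=w^j+v^j$ with $w^j\in K_0$ and $v^j\perp K_0$. On $K_0^\perp$, we have $\|v\|\lesssim\|Nv\|+\|Jv\|$. Since $J(x^i+x^{i+1})=2(u^{i+1}-u^i)$, this implies

$$\|v^j\|\lesssim e,\qquad\|v^i+v^{i+1}\|\lesssim\Delta_i:=\Omega_i+e^{3/2}.$$

Passing to the limit in $\phi_j(x^j)\le\phi_j(x)$ gives $L_1(x,\lambda^*)\ge0$ near $0$. For $w\in K_0$, we have $L_1(\tau w,\lambda^*)=\tau^3D[w]^3/6+O(\tau^4)$. So $D[w]^3=0$, and by polarization the trilinear form $D$ vanishes on $K_0$.

For $w\in K_0$, the necessary condition $\phi_i''(x^i)[w]^2\ge0$ now gives

$$D[v^i,w,w]+\langle q^i,Q''(0)[w]^2\rangle\ge-\kappa\Delta_i\|w\|^2.$$

The condition $\phi_{i+1}''(x^{i+1})[w]^2\ge0$ gives the same inequality with $-v^i$ in place of $v^i$. Take $w=w^j$, and note that $Q(x^j)=\frac12Q''(0)[w^j]^2+O(e^{3/2})$. This yields

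$$\langle q^i,Q(x^j)\rangle\ge\tfrac12|D[v^i,w^j,w^j]|-\kappa(\Omega_i\omega_j+e^{5/2}).\tag{3.21}$$

Next, let $\zeta$ be the projection of $v^i$ onto $\ker N$. Then $\|\zeta\|\lesssim e$ and $\|\zeta-v^i\|\lesssim\|Nx^i\|\lesssim\Delta_i$. Since $Jv^i=2(u^i-p^i)$, also $J\zeta=-2p^i+O(\Delta_i)$. Multiplying (3.18) by $\zeta$ gives

$$\tfrac12D[\zeta,w^j,w^j]+\langle u^j,J\zeta\rangle=O(e^{5/2}),$$

and therefore

$$\langle p^i,u^j\rangle=\tfrac14D[v^i,w^j,w^j]+O(\Omega_i\omega_j+e^{5/2}).$$

Comparing this with (3.21), we get

$$\langle q^i,Q(x^j)\rangle-|\langle p^i,u^j\rangle|\ge-\kappa(\Omega_i\omega_j+e^{5/2}).$$

By (3.15), the left-hand side of (3.20) equals $2\langle p^i,u^{j+1}-u^j\rangle+2\langle q^i,Q(x^j)+Q(x^{j+1})\rangle$. So the last inequality, applied for $j$ and $j+1$, proves (3.20).

*Step 7: conclusion for constant penalty.* We claim that $e_k\lesssim\Omega_k$. Let $\varepsilon\in(0,1)$, and suppose that $\Omega_k\le\tau:=\varepsilon e$ for some $k$ so large that $e\le\varepsilon^4$. Among the indices $k,k+2,k+4,\dots$, call $j$ *quiet* if $\Omega_j\le\tau$. The index $k$ is quiet, and so are all sufficiently large indices in this list.

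Let $i<i'$ be consecutive quiet indices, and let $j$ range over $i+2,i+4,\dots,i'-2$ (possibly an empty range). For these $j$, we have $e^{5/2}\le\tau^2\le\tau\Omega_j$. Also $\lambda^{i+2}-\lambda^i=O(\tau)$. By convexity of the squared norm, (3.15) and (3.20),

$$e_{i'}^2\ge e_{i+2}^2+2\sum_j\langle\lambda^{i+2}-\lambda^*,\ \lambda^{j+2}-\lambda^j\rangle_W\ge e_{i+2}^2-\kappa\tau\sum_j\Omega_j.$$

Bound $e_{i+2}^2$ from below by (3.19), and add over all pairs of consecutive quiet indices. Since $e_j\to0$, (3.17) and (3.10) give

$$e^2\lesssim\sum_{j\ge k}\Omega_j\min\{\Omega_j,\tau\}+e^2T_k\lesssim\tau e+e^3\le2\varepsilon e^2.$$

The constants do not depend on $\varepsilon$, so this is impossible for a sufficiently small fixed $\varepsilon$. The claim follows.

By the claim and (3.10), $r_i\lesssim t_i^2+t_i\Omega_i$. Summing (3.16), and using the Cauchy–Schwarz inequality and (3.17), we obtain

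$$\sum_{j\ge k}\Omega_j\lesssim e+T_k+T_k^{1/2}\Big(\sum_{i\ge k}\Omega_i^2\Big)^{1/2}\lesssim e.$$

Finally, $S_k\le2\sum_{j\ge k}e_j\lesssim\sum_{j\ge k}\Omega_j\lesssim e_k$. ∎

Critical limits are not exceptional in this theorem. If $m=0$ and $F'(\bar x)=0$, then (3.12) shows that $\lambda^*$ is critical unless the method terminates finitely.

The assumptions on the iterates can be secured in advance.

**Corollary 3.1** *Let the data be $C^{3,1}$ near $\bar x$, let (1.2) hold, and let a universal multiplier exist. Let $X$ be compact, and let $\bar x$ be the only global minimizer of $f$ over the feasible points in $X$. Then for every bounded set of starting points in $\mathbf R^l\times\mathbf R^m_+$ there is $\hat c>0$ with the following property. If $c_k\ge\hat c$ for all $k$, and $\{c_k\}$ is eventually constant or tends to infinity, then every sequence generated from this set by global minimization in (3.1) and by (3.2) satisfies (3.5) and (3.6) for some $(\lambda^*,\mu^*)\in\mathcal M_+(\bar x)$.*

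**Proof.** Choose a strictly complementary multiplier and $\bar c$ satisfying (3.4). We pass to (2.6), choosing nonnegative slacks, and keep the notation of the preceding proof. Take $R$ with $\|\lambda^0-\hat\lambda\|_W\le R$ for all the starting points.

Suppose that $\|\lambda^k-\hat\lambda\|_W\le R$. Then

$$L(x^k,\hat\lambda)+\tfrac12c_k\delta_k^2\le f(\bar x)+R\delta_k.$$

Since $f$ is bounded below on $X$, both $\delta_k$ and $\max\{0,f(x^k)-f(\bar x)\}$ are uniformly small when $\hat c$ is large. By compactness and uniqueness of the minimizer, so is $t_k$.

Near $\bar x$, (3.4) gives $L_{\bar c/2}(\cdot,\hat\lambda)\ge f(\bar x)$. For large $\hat c\ge\bar c$, the displayed inequality thus yields $c_k\delta_k\le4R$, and hence $\|\lambda^{k+1}-\hat\lambda\|\le5R$. Choose $\hat c$ so large that also $(1+5R)t_k\le\gamma$. Then (3.9) applies.

By induction, $\|\lambda^k-\hat\lambda\|_W\le R$ for all $k$, and $\sum t_k^2<\infty$. Theorem 3.2 completes the proof. ∎

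Without a universal multiplier, an arbitrarily small perturbation rules out dual convergence altogether.

**Proposition 3.1** *Let the data be $C^{3,1}$ near $\bar x$, let (1.2) and (1.3) hold, and suppose that no multiplier is universal. For all small $\varepsilon>0$, the problem with objective $f(x)-\varepsilon\|x-\bar x\|^2$ still satisfies (1.2) and (1.3). For this problem, (3.1) and (3.2) with $\inf_kc_k>0$ cannot produce both $x^k\to\bar x$ and a convergent dual sequence.*

**Proof.** The sets $\mathcal M(\bar x)$ and $C(\bar x)$ do not change. By compactness of the unit sphere, finitely many multipliers suffice in (1.3), so (1.3) persists for small $\varepsilon$. If both sequences converged, then $c_k\delta_k\to0$. By Theorem 3.1(ii), the dual limit would lie in the set $\mathcal M_+(\bar x)$ of the perturbed problem. It would then be universal for the original problem. ∎

We now test the conclusions and the assumptions. In all the examples, $\bar x=0$ and $X=\mathbf R^n$, and $m=0$ unless stated otherwise. The first one shows that the dual rate can be exactly linear, however fast $c_k$ grows.

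**Example 3.1** Let $0<\beta<1$, $f=0$, and

$$F(x)=\big(x_1^2-x_2^2,\ 2x_1x_2,\ \beta(x_1^2+x_2^2)\big).$$

Every $\lambda=(\nu,\lambda_3)\in\mathbf R^2\times\mathbf R$ is a multiplier, and $(0,0,1)$ is universal. The range of $F$ is $\{(y,\beta\|y\|)\mid y\in\mathbf R^2\}$. So (3.1) amounts to minimizing

$$\langle\nu,y\rangle+\beta\lambda_3\|y\|+\tfrac12c(1+\beta^2)\|y\|^2.$$

For $\nu\ne0$ and $\lambda_3<0$, the solution is given by

$$cy=-\frac{\|\nu\|-\beta\lambda_3}{1+\beta^2}\,\frac{\nu}{\|\nu\|}.$$

Start in the open set where $\nu^0\ne0$ and $\lambda_3^0<-\beta\|\nu^0\|$. Substitution shows that for all $k\ge1$ and any $c_k>0$,

$$\beta\lambda_3^k=-\|\nu^k\|<0,\qquad\nu^{k+1}=-\frac{1-\beta^2}{1+\beta^2}\,\nu^k.$$

Thus $\{\lambda^k\}$ converges to the critical multiplier $0$, with a ratio independent of the penalty parameters. The duality gap equals $c_k\delta_k^2/2$, so the coefficient $1/2$ in Theorem 3.1(i) is exact.

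The second example concerns smoothness, global minimization, and strict complementarity.

**Example 3.2** Let $n=l=1$, $F(x)=x^2$, and $c_k=c$.

(a) Take $f(x)=\frac2{3+\alpha}|x|^{3+\alpha}$ with $0<\alpha<1$. Its third derivative is Hölder continuous with exponent $\alpha$. Here $\mathcal M_+(\bar x)=\mathbf R_+$, and all positive multipliers are universal. The subproblem is strictly convex in the variable $x^2$. If $\lambda^k<0$, then $\delta_k>0$ and

$$\lambda^{k+1}=\lambda^k+c\delta_k=-\delta_k^{(1+\alpha)/2}.\tag{3.22}$$

For $\lambda^0<0$, the dual sequence is therefore negative and increasing. Hence $\delta_k\to0$, $\lambda^k\to0$, and $\lambda^{k+1}/\lambda^k\to1$. The duality gap is

$$\frac{1+\alpha}{3+\alpha}\,\delta_k^{(3+\alpha)/2}+\frac c2\delta_k^2.$$

So Theorem 3.1(i), Theorem 3.1(iii), (3.5) and (3.6) all fail, for every $c$.

(b) Take $f(x)=2x^3/3$. For $\lambda^k<0$, the subproblem has a positive strict local minimizer. Choosing it in place of the global one gives (3.22) with $\alpha=0$, and the same estimates fail.

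(c) Add the constraint $-x\le0$ to (b). Universal multipliers still exist, but (1.2) fails. Let $c\ge1$, $\lambda^0\in[-1/4,0)$ and $\mu^0=0$. For $x<0$ and $\lambda\ge-1/4$,

$$L_c(x,\lambda,0)\ge x^2\Big(\lambda+\frac c2-\frac2{9c}\Big)>0.$$

The positive minimizers from (b) are now global, and $\mu^k=0$ for all $k$. The same estimates fail once more.

The last example satisfies (1.3) but has no universal multiplier. It rests on the failure of Lipschitzian error bounds for linear matrix inequalities without a strictly feasible point [14].

**Example 3.3** Let $f(x)=x_3^2$ and $F(x)=(x_1^2-x_2^2,\ 2x_1x_2,\ 2x_1x_3)$. Then $\mathcal M(\bar x)=\mathbf R^3$. SOSC holds, because $F(\xi)=0$ and $\xi\ne0$ imply $f(\xi)>0$. The leading $2\times2$ block of $H(\lambda)$ has zero trace, and it follows that $\mathcal M_+(\bar x)=\{0\}$.

The subproblems are coercive, and $(x_1^k)^2+(x_2^k)^2\le\delta_k$. For $\lambda^k=(0,0,\tau_k)$, the inequality $L_{c_k}(x^k,\lambda^k)\le0$ gives $c_k\delta_k\le2\tau_k^2$. Letting $\tau_k\downarrow0$ shows that the estimate in Theorem 3.1(iii) fails.

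Now apply (3.2), with $\inf_kc_k>0$ and $\lambda_3^0\ne0$. Stationarity gives

$$\langle\lambda^{k+1},F(x^k)\rangle=-f(x^k)\le0,\qquad x_3^k=-\lambda_3^{k+1}x_1^k.$$

The first relation implies $\|\lambda^{k+1}\|^2\le\|\lambda^k\|^2-(c_k\delta_k)^2$. Hence $c_k\delta_k\to0$ and $x^k\to0$, and Theorem 3.1(ii) gives $\lambda^k\to0$. The second relation implies

$$\lambda_3^{k+1}=\frac{\lambda_3^k}{1+2c_k(x_1^k)^2}.$$

As $\lambda_3^k\to0$, we must have $\sum c_k\delta_k=\infty$. The dual sequence thus converges along a path of infinite length, and so not R-linearly.

The factor $1/2$ in (3.4) is the one known from the nondegenerate theory [2], and it cannot be increased. For $f(x)=x^4/4-x^2/2$ and $F(x)=x$, condition (3.4) means $\bar c>2$. With $c_k=2$, we have $\lambda^k=-x^k-(x^k)^3$ and $\lambda^{k+1}=x^k-(x^k)^3$, so convergence from $0<|\lambda^0|<2$ is sublinear.

We have not determined the rate for penalty sequences that neither become constant nor tend to infinity. Such sequences do not arise if $c_k$ is always either kept or multiplied by a fixed factor greater than one.

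## 4 Lagrangian Relaxation

Lagrangian relaxation methods maximize the dual function

$$\varphi(\lambda,\mu)=\inf_{x\in X}L(x,\lambda,\mu),\qquad(\lambda,\mu)\in\mathbf R^l\times\mathbf R_+^m.$$

Suppose that the infimum at $(\lambda^k,\mu^k)$ is attained at $x^k$. The residual used in [10] for this setting is

$$\delta_k=\Big(\|F(x^k)\|^2+\sum_{\mu_i^k>0}G_i(x^k)^2+\sum_{\mu_i^k=0}(\max\{0,G_i(x^k)\})^2\Big)^{1/2}.\tag{4.1}$$

The next result involves no rule for updating the dual variables. It therefore applies to the trial points of subgradient and bundle methods alike, whenever its assumptions hold.

**Theorem 4.1** *Let the data be $C^{3,1}$ near $\bar x$, and let (1.2) and (1.3) hold. Let $\{(\lambda^k,\mu^k)\}\subset\mathbf R^l\times\mathbf R_+^m$ be bounded, and let $x^k$ be a global minimizer of $L(\cdot,\lambda^k,\mu^k)$ on $X$. Suppose that $x^k\to\bar x$ and that the residual (4.1) tends to zero. Then*

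$$0\le f(\bar x)-\varphi(\lambda^k,\mu^k)=O(\delta_k^2),$$

*and all accumulation points of the dual sequence lie in $\mathcal M_+(\bar x)$. If a universal multiplier exists, then also*

$$\operatorname{dist}\big((\lambda^k,\mu^k),\mathcal M_+(\bar x)\big)=O(\delta_k).$$

**Proof.** Set $s_i^k=0$ if $\mu_i^k>0$, and $s_i^k=(\max\{0,-G_i(x^k)\})^{1/2}$ otherwise. Then $(x^k,s^k)$ minimizes the Lagrangian of (2.6) on $X\times\mathbf R^m$. Its constraint violation is (4.1), so $s^k\to\bar s$. Apply Lemmas 2.1–2.3 with $c_k=0$. ∎

Both orders are attained. For $f(x)=x^4/2$, $F(x)=x^2$ and $\lambda^k\uparrow0$, the distance is $\delta_k$ and the gap is $\delta_k^2/2$. For the data of Example 3.2(a), they are $\delta_k^{(1+\alpha)/2}$ and a positive multiple of $\delta_k^{(3+\alpha)/2}$, respectively. So here too, Hölder continuity of the third derivatives is not enough.
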